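# TIME–STORAGE TRADEOFFS FOR KNAPSACK AND SHORTEST ROUTES IN PROGRAMS WITH POLYNOMIAL SIGN TESTS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

The subject of this paper is the following pair of problems with real data.

(P) *Knapsack.* Given $a_1,\dots,a_n,a$, decide whether
$$a_1x_1+\dots+a_nx_n=a \tag{1}$$
has a solution $x\in\{0,1\}^n$.

(R) *Shortest route.* A network has $L$ layers of $w$ nodes, and an edge of given length leads from every node to every node of the next layer. Find a shortest route from the first layer to the last.

Morávek [1] studied both problems for decision trees which test signs of linear forms in the data. He proved that (P) needs $(n-1)^2/2$ tests, and exponentially many if only the forms $a_j$ and $\sum a_jx_j-a$ are admitted. For (R) he showed that dynamic programming makes the least possible number of tests. He proposed to seek stronger bounds for classes of algorithms containing the practical ones, and to allow multiplication.

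For unrestricted trees no superpolynomial bound is possible. Meyer auf der Heide [2] solved (P) with polynomially many linear tests, and Kane, Lovett and Moran [3] with $O(n^2\log n)$. A tree, however, remembers every answer it has received. Storage is named in [1] as a measure of efficiency, but it is not estimated there. We show that bounding it brings back superpolynomial lower bounds, even for nonlinear tests.

We consider branching programs which have access to the real data only through signs of polynomials of degree at most $D$. A program makes at most $T$ tests and keeps at most $S$ bits between tests. It may be nonuniform, and randomized with error $1/3$. For large $n$ and $w$, and an absolute constant $\gamma>0$, the results are these.

1) If $D\le 2^{\gamma n}$, every program for (P) satisfies
$$S\cdot\log(nT)\cdot\log\log(nT)\ \ge\ \frac{\gamma n^2}{\log(nD)}. \tag{2}$$

2) The same bound holds for 0,1 linear programming with one constraint, and for the maximum cut in a weighted complete graph on $n$ nodes.

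3) If $2^{\sqrt{\log w}}\le K\le L$ and $S,D\le w/K$, every program for (R) has $T\ge 2^{\gamma\log^2K}$. For $L=w^\alpha$ and $S=w^\beta$, with fixed $0<\alpha<\beta<1$, the least possible number of linear tests is $w^{\Theta(\log w)}$.

Example. Let $D$ be polynomial in $n$. By (2), storage $n^{2-\varepsilon}$ with $0<\varepsilon\le1$ forces $T\ge2^{\Omega(n^\varepsilon/\log^2n)}$. In particular, a depth-first branching method with $O(n)$ bits needs $2^{\Omega(n/\log^2n)}$ tests, whichever polynomials it uses for pruning. The tree of [3] has storage $O(n^2\log n)$. Hence the least storage with which polynomially many tests solve (P) is $n^{2+o(1)}$.

The closest earlier result in this model is Yao's bound $TS=\Omega(n^2)$ for sorting with linear tests [5], which extends [4]. From these papers we take the device of cutting a run into pieces and summing over their initial nodes. We know of no earlier superpolynomial bound for (P) or (R) with arbitrary linear tests, at a storage which suffices to solve them. For directed reachability, a tradeoff of the shape 3) is achieved in [7], building on [6], and a nearly matching lower bound holds for automata which move pebbles on the graph [8]. Our programs have no such structure, since one test may involve all the edges.

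Exponential memory tradeoffs are known for learning from a stream of samples [9] and for convex feasibility with a separation oracle [11], [12]. The latter papers develop the orthogonal vector argument of [10]. Their idea of a hierarchy of random constraints, which an algorithm must consult repeatedly because it cannot store them, is a precursor of our construction. There the oracle chooses what to reveal, and may change during the run. Here the input is fixed and the program chooses the test. Infinitesimal scales and leading monomials were used for algebraic trees in [13].

Section II defines the programs and the inputs used against them. Section III contains the theorems, and section IV some open questions. The longer lemmas are proved in the Appendix (V). Logarithms are binary.

## II. GENERAL CONCEPTS

**1. Programs.**

**Definition.** A *program of degree* $D\ge1$ is a finite directed graph with an initial node. Each terminal node carries an answer. Each other node carries a *test*, which is a real polynomial of degree at most $D$ in the data, and has three outgoing edges, one for each sign of the test. The program has *storage* $S$ if it has at most $2^S$ nodes. It has *time* $T$ if every input reaches a terminal node after at most $T$ tests.

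A *randomized program* is a probability distribution on finitely many programs with the same bounds $D,S,T$, which answers each input correctly with probability at least $2/3$.

We shall also start a program at nodes other than the initial one. Such a run is cut off after $T$ tests.

**2. Interpretation.** A node is a state of the memory. Computation between tests is free, and the data can be consulted any number of times. The linear separating algorithms of [1] are programs of degree 1 whose graph is a tree.

A real register is charged for the information which identifies its contents as a function of the data. For instance, a machine for (P) with $b$ bits and $k$ registers, holding integer combinations of the data with $\beta$-bit coefficients, has $S=O(b+kn\beta)$. Direct access to the binary digits of the data is not provided, so our bounds are not bounds for Turing machines.

**3. Inputs with Separated Scales.** A list $g_1,\dots,g_M$ of vectors in the data space defines the input
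$$c(\theta)=\sum_i\theta^{\omega_i}g_i,\qquad \omega_i=(D+1)^i. \tag{3}$$
For a test $P$, write
$$\hat P(\varepsilon)=P\Big(\sum_i\varepsilon_ig_i\Big)=\sum_\alpha P_\alpha\varepsilon^\alpha .$$
If $\hat P\ne0$, its *leading monomial* is the $\varepsilon^\alpha$ with $P_\alpha\ne0$ for which $\omega\cdot\alpha$ is least. Since $\alpha_i\le D$, this $\alpha$ is the lexicographically least exponent when coordinates are read from the end of the list. For small $\theta>0$, the sign of $P(c(\theta))$ is that of $P_\alpha$.

We say that $P$ *touches* $g_i$ if $\alpha_i>0$. Thus a test touches at most $D$ vectors. If $\hat P=0$, the test has value 0 and touches nothing. Only finitely many lists and tests occur in each proof, and $\theta$ is always taken small enough for all of them. The symbol $\mathbf 1_k$ denotes a unit vector.

**Lemma 1.** *a) If an untouched vector is replaced by zero, deleted, or moved later in the list, the leading monomial and its coefficient do not change. If $\hat P=0$, it remains zero.*

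*b) If $P$ touches $g_k$, there is a linear form $q$ with*
$$q(g_k)\neq0,\qquad q(g_l)=0\quad(l<k).$$
*It is determined by $P$, $k$, the leading monomial and the touched vectors.*

Proof. a) The coefficient $P_\beta$ depends only on the $g_i$ with $\beta_i>0$. Removing $g_i$ therefore only removes the monomials containing $\varepsilon_i$.

Now move $g_i$ later, where $\alpha_i=0$, and compare $\alpha$ with another exponent from the end. The first difference is either the same as before or lies at $g_i$. In both cases $\alpha$ is smaller.

b) Let $q(y)$ be the coefficient of $\varepsilon^{\alpha-\mathbf 1_k}$ in the directional derivative $(\partial_yP)(\sum\varepsilon_ig_i)$. It involves only touched vectors. For $y=g_l$ this derivative is $\partial\hat P/\partial\varepsilon_l$, so $q(g_l)$ is a positive multiple of $P_{\alpha-\mathbf 1_k+\mathbf 1_l}$. That coefficient is nonzero for $l=k$, and zero for $l<k$ by the minimality of $\alpha$. ∎

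Forms belonging to distinct touched vectors of one list are linearly independent, since they make a triangular system.

## III. BOUNDS FOR SPECIAL PROBLEMS

**1. Knapsack Problem. 1.1. Lower Bound.**

**Theorem 1.** *There is $\gamma>0$ such that, for all large $n$ and $1\le D\le2^{\gamma n}$, every randomized program of degree $D$ for (P) satisfies (2).*

We shall see that a program must touch all the vectors of a random list. With little storage it must, from every moment on, touch them in nearly increasing order. Only a long run can meet both demands.

**1.2. Random Instances.** Put
$$d=\lfloor n/2\rfloor+1,\qquad B=(d^2D)^2,\qquad m=\Big\lfloor\frac d{10\log B}\Big\rfloor,\qquad I=\frac S{\log B}+m+1 .$$
For small $\gamma$ and large $n$ we have $m\ge10$.

To $c\in\mathbb R^d$ assign the instance with items $c_1,c_1,\dots,c_{d-1},c_{d-1}$, an item 0 if $n$ is odd, and right-hand side $c_1+\dots+c_d$. It is solvable exactly when
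$$h\cdot c=0\quad\text{for some } h\in\{-1,0,1\}^d\text{ with }h_d=-1. \tag{4}$$
We regard the tests as polynomials in $c$.

Let the list $g_1,\dots,g_m$ consist of the rows of an $m\times d$ matrix $A$ whose entries are independent and uniform in $\{1,\dots,B\}$. Run a deterministic program from a node $v$ on the input (3). For each test in turn, write down the indices of the touched rows in increasing order. This gives a word $u(v)$ over $\{1,\dots,m\}$.

An *inversion* of a word is a pair $l<k$ such that $k$ occurs in the word and no $l$ precedes the first $k$.

**Lemma 2.** *For a fixed node $v$, the word $u(v)$ has at least $I$ inversions with probability at most $B^{m-I}$.*

**Lemma 3.** *For a fixed test, the sum of $k-1$ over the touched rows $g_k$ is at least $2I$ with probability at most $B^{m-I}$.*

**Lemma 4.** *Let a word of length at most $N$ over $\{1,\dots,m\}$, $m\ge2$, contain every letter. Put $\ell=\lceil\log N\rceil+1$ and $\lambda=\lceil\log 8\ell\rceil$. Then some suffix has at least $m^2/(64\ell\lambda)$ inversions.*

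These lemmas are proved in V.1–V.3.

**1.3. Proof of Theorem 1.** Consider the inputs
$$c^+=c(\theta),\qquad c^-=c(\theta)+\theta^{(D+1)^{m+1}}\mathbf 1_d .$$
For each $h$ in (4), $h\cdot c^-$ is a nonzero polynomial in $\theta$. Hence $c^-$ is unsolvable.

A sum of distinct columns of $A$ takes at most $(dB+1)^m\le B^{2m}$ values. So any set of more than $2m\log B$ columns has two subsets with the same sum, and supports a nonzero $h\in\{-1,0,1\}^d$ with $Ah=0$. It follows that at most $2m\log B\le d/5$ columns lie in the support of no such $h$. By symmetry of the columns, $c^+$ is solvable with probability at least $4/5$.

The answers on $c^+$ and $c^-$ thus differ with probability at least $\frac45\cdot\frac23-\frac13=\frac15$. Fix a deterministic program for which this holds over the choice of $A$.

Call a test *blind* if $P\ne0$ but $\hat P=0$. Any other test has the same sign at $c^+$ and $c^-$, because $\omega\cdot\alpha\le D(D+1)^m$. So the run on $c^+$ contains a blind test with probability at least $1/5$. We draw two conclusions, using the Schwartz–Zippel lemma [14]: a nonzero polynomial of degree at most $D$ vanishes at a random row with probability at most $D/B$.

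First, a fixed test is blind with probability at most $(D/B)^m\le B^{-m/2}$. Hence $2^S\ge B^{m/2}/5$, which gives $S\ge\frac14m\log B$ and
$$I\le 9S/\log B. \tag{5}$$

Second, suppose that the run contains a blind test and does not touch $g_l$. By Lemma 1a), replacing $g_l$ by zero changes neither the run nor the set of blind tests on it. The first blind test of the run with $g_l$ replaced by zero is determined by the other rows, and it must vanish at $g_l$. So this event has probability at most $D/B$. Consequently all rows are touched with probability at least $1/5-mD/B$.

The events of Lemmas 2 and 3, taken over all nodes, have total probability at most $2\cdot2^SB^{m-I}=2/B$. We can therefore fix $A$ for which none of them occurs and the word of the whole run contains every letter.

This word has length at most $nT$. Each suffix consists of some letters of a single test, followed by $u(v)$ for the next node $v$. Prefixing a letter $k$ to a word adds at most $k-1$ inversions. Thus every suffix has at most $3I$ inversions. Lemma 4 with $N=nT$, together with (5), gives
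$$\frac{27S}{\log B}\ge\frac{m^2}{64\ell\lambda}.$$
Since $m\ge n/(40\log B)$ and $\log B\le4\log(nD)$, inequality (2) follows. ∎

Remark. For linear tests with $\beta$-bit integer coefficients, one may use the scales $\theta,\theta^2,\dots,\theta^{m+1}$ with $1/\theta=2^\beta n^{O(1)}$. The bound then holds already for rational data of $O(n(\beta+\log n))$ bits each.

**2. Linear and Quadratic Problems with 0,1 Variables.**

**Theorem 2.** *With a smaller $\gamma$, Theorem 1 also holds for finding an optimum of either of these problems with real data:*

*a) maximize $\sum c_jx_j$ subject to $\sum a_jx_j\le a$, $x\in\{0,1\}^n$;*

*b) maximize $\sum_{i\in U,\,j\notin U}c_{ij}$ over $U\subset\{1,\dots,n\}$, where $c_{ij}=c_{ji}$.*

Proof. For a), put $c_j=a_j$. Equation (1) is solvable exactly when an optimum exists and satisfies it.

For b), take $n+1$ nodes and put $b_j=a_j$ for $j\le n$, $b_{n+1}=2a-\sum a_j$, and $c_{ij}=b_ib_j$. The value of $U$ is
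$$\tfrac14\Big(\sum_j b_j\Big)^2-\tfrac14\Big(\sum_{j\in U}b_j-\sum_{j\notin U}b_j\Big)^2 .$$
Equation (1) is solvable exactly when the second bracket vanishes at an optimum.

In both cases one more linear test at each terminal node gives a program for (P), with degree at most $2D$, storage $S+2$ and time $T+1$. ∎

Nonlinear tests are needed in Theorem 1 even to obtain b) for linear programs.

**3. Shortest Route Problem. 3.1. Dynamic Programming with Limited Storage.** Dynamic programming solves (R) with fewer than $w^2L$ tests and storage $O(wL\log w)$. The following adaptation of [6] and [7] saves storage.

**Theorem 3.** *For $w,L\ge2$ and each integer $1\le b\le w$, problem (R) has a deterministic program of degree 1 with*
$$S=O(bL\log L\log w),\qquad T=O\big(w^2(2\lceil w/b\rceil)^{\lceil\log L\rceil}\big).$$

Proof. Divide each layer into $k=\lceil w/b\rceil$ blocks of at most $b$ nodes. A recursive procedure receives a block $X$, a later block $Y$, and one route from the first layer to each node of $X$. It returns, for each node of $Y$, a shortest route extending one of the given routes.

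For adjacent layers $b^2$ comparisons suffice. Otherwise the procedure tries each block of the middle layer, calls itself twice, and retains the best routes found so far. At recursion height $h$ its number of tests satisfies $t_h\le k(2t_{h-1}+b)$, so $t_h\le2b^2(2k)^h$. Each level stores $O(b)$ routes. Apply the procedure to all $k^2$ pairs of blocks in the first and last layers. ∎

**3.2. Lower Bound.**

**Theorem 4.** *There is $\gamma>0$ with the following property. Let $w$ be large and $2^{\sqrt{\log w}}\le K\le L$. Every randomized program for (R) with $S\le w/K$ and $1\le D\le w/K$ has*
$$T\ge2^{\gamma\log^2K}.$$

**Corollary.** *Fix $0<\alpha<\beta<1$, and let $L=\lceil w^\alpha\rceil$ and $S=w^\beta$. The least time of a program of degree 1 for (R), deterministic or randomized, is $w^{\Theta(\log w)}$.*

This follows by taking $b=1$ in Theorem 3 and $K=w^{\min(\alpha,1-\beta)}$ in Theorem 4. The condition $\alpha<\beta$ is necessary, since $L\log w$ bits are needed to name the answer.

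The proof of Theorem 4 occupies 3.3–3.5. We build $\Theta(\log K)$ nested networks. To touch a given number of edges of one of them, a program will have to touch $K^{\Omega(1)}$ times as many edges of the preceding one.

**3.3. Nested Random Networks.** Note that $K\le w$. Put
$$\kappa=K^{1/10},\qquad r=\lceil w/\kappa^5\rceil,\qquad p=\lfloor\tfrac14\log\kappa\rfloor,$$
$$\eta=\lfloor\tfrac1{12}\log\kappa\rfloor,\qquad J=\lfloor\eta/64\rfloor,\qquad\Lambda=\lceil3\log\eta\rceil,$$
$$u_i=16^{p-i}\lfloor w/16^p\rfloor,\qquad L_i=3^{p-i}(2\lceil\log w\rceil+2)\qquad(0\le i\le p).$$
Also put $\pi_j=16/\eta$ for $1\le j<J$, and $\pi_J=16\Lambda/\eta$. For large $w$,
$$r\ge\max(S,D,\sqrt w,\kappa^5),\qquad u_i\ge\frac w{2\kappa}\ge10r,\qquad L_i\le\kappa^2,\qquad\sum_j\pi_j\le\frac12,\qquad3^J\Lambda\le\kappa .$$
Giving length zero to all edges beyond layer $L_0$, we may assume that the network $\mathbf G$ of (R) has $L_0$ layers.

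A random network is *of type $i$* if it has $L_i$ layers of $u_i$ nodes, and each edge between consecutive layers is present independently with probability $100/u_i$.

We construct networks $M_0,\dots,M_p$ and label the edges of $\mathbf G$. A larger label will mean a much shorter edge, and the label $\infty$ will mean length zero. Let $M_0$ be a subnetwork of $\mathbf G$ of type 0, and give label 0 to all other edges.

*Phase $i$*, for $0\le i<p$, uses $J+1$ new finite labels, larger than the finite labels used before. Within the phase we call them $1,\dots,J+1$. It has three steps.

A) Independently, each edge of $M_i$ receives label $j\le J$ with probability $\pi_j$. The remaining edges are the *survivors*.

B) Group the layers of $M_i$ into consecutive triples. A *star* is a node in the middle layer of a triple, together with 8 incoming and 8 outgoing survivors and their ends. In each triple choose $u_{i+1}$ node-disjoint stars, and give their edges label $\infty$.

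C) The stars become the nodes of $M_{i+1}$. Some survivors joining stars of consecutive triples become its edges, as specified in V.4. All other survivors still unlabelled receive label $J+1$.

Thus a node of $M_i$ is a set of nodes of $\mathbf G$, spread over $3^i$ consecutive layers. We call it a *cluster*. Induction shows that at the start of phase $i$, and also for $i=p$, the following hold.

- The unlabelled edges are exactly those of $M_i$.
- No edge labelled $\infty$ joins a cluster to a node outside it.
- Within a cluster, every node in its first layer reaches every node in its last layer along edges labelled $\infty$.

**Lemma 5.** *Steps B) and C) can be carried out so that phase $i$ fails with probability $e^{-\Omega(u_i)}$, and so that $M_i$ is of type $i$, conditionally on the earlier phases not failing. With probability at least $0.9$, a network of type $p$ has nodes $s',t'$ in its first and last layers such that at least $u_p$ edges between its two middle layers lie on routes from $s'$ to $t'$.*

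The *cycle rank* of a set of edges is the dimension of the space of real circulations supported on it. Flows of either sign are allowed.

**Lemma 6.** *With probability at least $1-e^{-r}$, a network of type $i$ is sparse in the following sense. Whenever $r\le\rho\le\kappa r$, every set of edges of cycle rank at least $\rho$ has at least $\eta\rho$ elements.*

Call the construction *successful* if no phase fails, every $M_i$ is sparse, and $s',t'$ exist in $M_p$. This has probability at least $1/2$.

In that case let $\Gamma$ be the set of middle edges of $M_p$ lying on routes from $s'$ to $t'$. Give them a new, largest finite label. Give the other middle edges of $M_p$ the label $J+1$ of the last phase, and all remaining edges of $M_p$ the label $\infty$. The number of finite labels is $Z=p(J+1)+2\le\eta^2$. Choose nodes $s\in s'$ and $t\in t'$ in the first and last layers of $\mathbf G$.

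For a node $y$ of $\mathbf G$ outside the last layer, let $\delta_y$ be the vector with entries $1$ on the edges leaving $y$, $-1$ on those entering $y$, and $0$ elsewhere. For $y$ in the last layer, let it be the indicator of the entering edges. Under the lengths $\delta_y$, a route from the first layer to the last has length 1 if $y$ is one of its ends, and 0 otherwise. A linear form vanishes on all $\delta_y$ exactly when its coefficients form a circulation.

The input is (3) for the following list:

1) the $\delta_y$ with $y\ne s,t$, in a fixed order, followed by $\delta_s,\delta_t$;

2) the unit vectors of the edges with finite labels, in order of increasing label.

Ties are broken by a uniformly random ordering of all edges of $\mathbf G$, chosen independently in advance. An edge is *touched* when its unit vector is.

Every shortest route joins $s$ to $t$. All edges between the two middle layers of $\mathbf G$ have finite labels. Each edge of $\Gamma$ lies on a route from $s$ to $t$ whose other edges have label $\infty$. Therefore *every shortest route uses the last edge of $\Gamma$ in the list*.

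**3.4. Cost of One Phase.** Fix a deterministic program, the ordering for ties, and everything constructed before phase $i$. Call the labels larger than the label $J$ of this phase *late*, including $\infty$. A *completion* is any assignment of late labels to the survivors.

Given a completion, ends $s,t$ and a node $v$ of the program, run the program from $v$ on the corresponding input. Stop as soon as at least $r$ distinct survivors have been touched. If this happens, the part of the run so obtained is a *stage*.

For $0\le j\le J$, let $R_j$ be the number of edges of $M_i$ with label larger than $j$ that are touched in the stage. Thus $R_0$ counts all touched edges of $M_i$, and $r\le R_J<2r$.

For each touched edge $e$ of $M_i$, let $q_e$ be the form of Lemma 1b) for the first test of the stage touching $e$. Let $A_j$ be the set of edges of $M_i$ having a nonzero coefficient in some $q_e$ for which $e$ has label larger than $j$. By Lemma 1b), all edges of $A_j$ have labels larger than $j$.

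**Lemma 7.** *Except with probability $Jw^22^{S-2r}$ over step A), every stage, for every completion and all $v,s,t$, satisfies*
$$\pi_j|A_j|\le4R_{j-1}+4\Lambda r\qquad(1\le j\le J). \tag{6}$$

Suppose that (6) holds and $M_i$ is sparse. Each $q_e$ is a circulation of $\mathbf G$ which vanishes on all edges given finite labels before phase $i$. Summing the conservation equations over each cluster shows that its restriction to $M_i$ is a circulation of $M_i$. These restrictions are still linearly independent, being triangular on the touched edges. Hence $A_j$ has cycle rank at least $R_j$.

For $j=J$, sparsity gives $|A_J|\ge\eta r$, and (6) gives $R_{J-1}\ge3\Lambda r$. If $1\le j<J$ and $R_j\ge\rho$, where $\Lambda r\le\rho\le\kappa r$, then (6) gives
$$16\rho\le4R_{j-1}+4\rho,$$
so that $R_{j-1}\ge3\rho$. Since $3^J\Lambda\le\kappa$, we can iterate. Every stage therefore satisfies
$$R_0\ge3^Jr. \tag{7}$$

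**3.5. Proof of Theorem 4.** Condition on success of the construction. Fix a deterministic program whose error on the resulting random input is at most $1/3$.

Call an input *lucky* if the answer is correct and fewer than $r$ edges of $\Gamma$ are touched. Fix the whole list except the order within $\Gamma$, which is uniform. In a lucky order, at least $|\Gamma|-r$ edges of $\Gamma$ other than the last are untouched. Moving one of them to the end preserves the run, by Lemma 1a), and makes the answer wrong. Each order arises from at most $|\Gamma|$ such moves. Hence
$$\Pr(\text{wrong})\ge0.9\Pr(\text{lucky}).$$
So the run touches at least $r$ edges of $M_p$ with probability at least $\frac23-\frac{10}{27}>\frac14$.

Even after conditioning, the exceptional events of Lemma 7 have total probability at most $2pJw^22^{-r}=o(1)$. We may thus fix an input for which $r$ edges of $M_p$ are touched and (7) holds in every phase.

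Let $\tau_i$ be the least number of consecutive tests of this run which together touch at least $r$ edges of $M_i$. Then $\tau_0\ge1$ and $\tau_p\le T$.

Take a piece of the run which realizes $\tau_{i+1}$. The edges of $M_{i+1}$ are survivors of phase $i$, so the piece begins with a stage. By (7) it touches at least $3^Jr$ edges of $M_i$. Cut it from the left, ending each part as soon as that part has touched $r$ edges of $M_i$. A complete part touches fewer than $2r$ of them, and the remainder fewer than $r$. Hence there are at least $(3^J-1)/2\ge2^J$ complete parts.

It follows that $\tau_{i+1}\ge2^J\tau_i$, and
$$T\ge2^{Jp}=2^{\Omega(\log^2K)}.\qquad∎$$

## IV. CONCLUDING REMARKS

Both lower bounds rest on Lemma 1b): a test which reaches a small scale of the data yields a linear form annihilating all the larger scales. A node of the program can supply few such forms, so the larger scales must be revisited. For (P) this is measured by inversions, and for (R) by cycle rank.

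The following questions are left open.

1) For linear tests, (2) is tight up to logarithmic factors in $S\log T$ at both ends, namely for exhaustive search and for the tree of [3]. We do not know whether it is attained at intermediate storage, such as $S=n^{3/2}$.

2) Theorem 4 gives nothing for $S\ge w$, whereas dynamic programming uses about $wL\log w$ bits. The range between these values is undecided.

3) We have not obtained an analogue of (2) for the travelling salesman problem on $n$ cities.

## V. APPENDIX

**1. Proof of Lemma 2.** List, in order of time, the nonempty sets $F_1,\dots,F_f$ of indices touched for the first time by a single test. Let $F_{f+1}$ be the set of untouched indices, and put $U_i=F_1\cup\dots\cup F_i$. The number of inversions is $N_1+\dots+N_f$, where
$$N_i=\sum_{l\in F_{i+1}}|\{k\in U_i:k>l\}| .$$
There are at most $(m+1)^m\le B^m$ possible sequences. It suffices to show that a fixed one occurs with probability at most $B^{-\sum N_i}$.

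Let $A^{(i)}$ be $A$ with the rows outside $U_i$ replaced by zero. Let $E_i$ be the event that both of the following hold.

a) The run from $v$ for $A^{(i)}$ produces the sets $F_1,\dots,F_i$ in this order. For $k\in U_i$, let $q_k$ be the form of Lemma 1b) for the first test of that run touching $g_k$.

b) For the original rows, $q_k(g_l)=0$ whenever $l\in F_{i+1}$, $k\in U_i$ and $k>l$.

Suppose that $A$ produces the given sequence. By Lemma 1a), the runs for $A$ and $A^{(i)}$ agree up to and including the test which produces $F_i$. By Lemma 1b) they give the same forms, and b) holds. So all the $E_i$ occur.

The rows in $U_i$ determine $E_1,\dots,E_{i-1}$, condition a) and the forms $q_k$. These forms are linearly independent. A random row satisfies $t$ given independent linear equations with probability at most $B^{-t}$. Hence, given the rows in $U_i$, the event $E_i$ has probability at most $B^{-N_i}$. Multiplying over $i$ finishes the proof. ∎

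**2. Proof of Lemma 3.** Fix an exponent $\alpha\ne0$. Let $\rho$ be the number of pairs $l<k$ with $\alpha_k>0$. For each such pair regard
$$f_{lk}=P_{\alpha-\mathbf 1_k+\mathbf 1_l}$$
as a polynomial of degree at most $D$ in the entries of $A$. If $\alpha$ is the leading exponent at $A$, all the $f_{lk}$ vanish there. We claim that their Jacobian at $A$ has rank $\rho$.

For another such pair $(l',k')$, differentiate in the direction which adds a multiple of $g_{k'}$ to $g_{l'}$. The derivative of $\hat P$ is $\varepsilon_{l'}\,\partial\hat P/\partial\varepsilon_{k'}$. So the derivative of $f_{lk}$ is zero or a multiple of a coefficient $P_\beta$ with
$$\omega\cdot\beta=\omega\cdot\alpha-(\omega_k-\omega_l)+(\omega_{k'}-\omega_{l'}).$$
It vanishes if $\omega_{k'}-\omega_{l'}<\omega_k-\omega_l$. For $(l',k')=(l,k)$ it equals $\alpha_kP_\alpha\neq0$. The differences $\omega_k-\omega_l$ are distinct for distinct pairs. Ordered by them, the derivatives form a nonsingular triangular matrix, which proves the claim.

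Thus $A$ is a nonsingular solution of the system $f_{lk}=0$ with respect to some $\rho$ of its $md$ entries. By Bézout's inequality [15, §11.5], a system of $\rho$ equations of degree at most $D$ in $\rho$ unknowns has at most $D^\rho$ nonsingular solutions. Choosing these entries and fixing the others, we find that $\alpha$ is leading with probability at most
$$(mdD/B)^\rho\le B^{-\rho/2}.$$
Sum over the at most $(D+1)^m\le B^m$ exponents with $\rho\ge2I$. ∎

**3. Proof of Lemma 4.** Put $b=\lfloor m/(4\ell\lambda)\rfloor$. If $b=0$, a suffix beginning with the letter $m$ has $m-1$ inversions, which is enough. Otherwise put $j=b\lambda$, so that $m/(8\ell)\le j\le m/(4\ell)$.

We repeatedly shrink an interval $W$ of the word, initially the whole word. Let $X$ be its set of letters. Stop when $|X|<2j$. Otherwise let $Y$ consist of the $2j$ largest letters of $X$. Divide $W$ into halves, and choose a half $H$ containing at least $j$ letters of $Y$.

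a) If fewer than $2j$ letters of $X$ are absent from $H$, replace $W$ by $H$.

b) Otherwise at least $j$ letters of $X\setminus Y$ are absent from $H$. For $0\le i\le\lambda$, let $H_i$ be the shortest prefix of $H$ containing $ib$ distinct letters of $Y$. Let $x_i$ be the number of letters of $X\setminus Y$ absent from $H_i$. Since
$$x_0\le m\le2^\lambda j\le2^\lambda x_\lambda,$$
some $i<\lambda$ has $x_i\le2x_{i+1}$. Replace $W$ by $H_i$. The number of letters lost is at most $x_i+2j\le4x_{i+1}$.

In case b), record the $bx_{i+1}$ pairs $(l,k)$ in which $l\in X\setminus Y$ is absent from $H_{i+1}$, while $k\in Y$ occurs in $H_{i+1}$ but not in $H_i$. Each is an inversion of every suffix starting within $H_i$ or immediately after it. Both its letters leave $X$ at this step, so no pair is recorded twice.

Case a) occurs at most $\lceil\log N\rceil$ times. Hence at least $m-2j\ell\ge m/2$ letters are lost in steps b), and at least $bm/8\ge m^2/(64\ell\lambda)$ pairs are recorded. All are inversions of the suffix starting at the left end of the final, possibly empty, interval. ∎

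**4. Proof of Lemma 5.** Let $M_i$ be of type $i$, and write $u=u_i$. Each possible edge is a survivor independently, with probability at least $50/u$.

In each triple examine the middle nodes in turn, forming a star with unused neighbours whenever possible, until $u/16$ stars are found. At least $u/2$ nodes in each outer layer are always unused. On either side, the number of unused surviving neighbours therefore dominates a binomial variable of mean 25. By Chebyshev's inequality, each attempt succeeds with conditional probability at least $1/2$. By Chernoff's inequality, all triples succeed except with probability $e^{-\Omega(u)}$.

No edge between different triples has been inspected. Two stars in consecutive triples have 64 possible connecting edges. So they are joined by a survivor with probability at least
$$1-(1-50/u)^{64}\ge1600/u=100/u_{i+1},$$
independently for different pairs of stars. Keep one survivor for each joined pair, and discard kept edges independently so as to make this probability exactly $100/u_{i+1}$. The result is of type $i+1$.

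Now let $u=u_p$, and fix $s',t'$ in the end layers. If at least $x$ nodes of one layer are reachable from $s'$, the number reachable in the next layer is binomial with mean
$$\mu\ge0.6\min(100x,u)\ge2\min(2x,u/4).$$
It is below $\mu/2$ with probability at most $e^{-\mu/8}$. Summing over $x=\min(2^k,u/4)$, we see that at least $u/4$ nodes are reachable after $\lceil\log w\rceil$ steps, except with probability $0.01$. The same holds backwards from $t'$. The number of middle edges between the two sets is then binomial with mean at least $6u$, and is at least $u$ with probability $1-o(1)$. ∎

**5. Proof of Lemma 6.** Write $u=u_i$ and $V=\eta\kappa r$. For large $w$ we have $100\kappa V/u\le1/2$. Ignore the directions of the edges.

A connected subgraph with $v$ nodes and cycle rank $\rho$ is specified by a root, one of at most $4^v$ plane trees, an embedding of this tree, and $\rho$ further edges. Each node has at most $2u$ possible neighbours. Hence the expected number of such subgraphs is at most
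$$u\kappa^2\,800^v\,\frac{(100v^2/u)^\rho}{\rho!}.$$

Give a subgraph the weight $1600^{-v}\kappa^\rho$. The expected total weight $z$ of the connected subgraphs with $v\le V$ and $\rho\ge1$ satisfies
$$z\le u\kappa^2\sum_{v\le V}2^{-v}\big(e^{100\kappa v^2/u}-1\big)\le100\kappa^3\sum_{v\ge1}v^2\big(\sqrt e/2\big)^v=O(\kappa^3).$$
So $z\le r$. Weights multiply over node-disjoint unions, and node-disjoint subgraphs occur independently. The expected total weight of all node-disjoint unions of these subgraphs is therefore at most $e^z$. By Markov's inequality, with probability at least $1-e^{-r}$ each such union has weight at most $e^{2r}$.

Take a set of edges of cycle rank at least $\rho$, where $r\le\rho\le\kappa r$, and remove its acyclic components. If $v$ nodes remain, at least $v$ edges remain. If $v>V$, then $v\ge\eta\rho$. Otherwise $1600^{-v}\kappa^\rho\le e^{2r}\le e^{2\rho}$, and so
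$$v\ge\rho(\log\kappa-3)/11\ge\eta\rho.\qquad∎$$

**6. Proof of Lemma 7.** Fix $v,s,t$ and $j$, and write $\pi=\pi_j$. Consider all labellings of the edges of $M_i$ by $1,\dots,J$ and the late labels. If a labelling gives a stage, its *record* $h$ is the set $F$ of touched edges of $M_i$, together with their labels. Let $\Omega_h$ be the set of labellings with record $h$. These sets are disjoint.

By Lemma 1, raising labels outside $F$ changes neither the stage nor the forms $q_e$. Raising them all to $\infty$ shows that $h$ determines $A_j$ and the numbers $R_0,\dots,R_J$. Moreover, $\Omega_h$ is the product of a single labelling of $F$ and an upward closed set $\Omega'_h$ of labellings of the other edges. Throughout $\Omega'_h$, the $|A_j|-R_j$ edges of $A_j\setminus F$ have labels larger than $j$.

We compare two distributions on labels, and use the same letters for their products. Let $\mu$ give mass $\pi_k$ to each $k\le J$, and the rest to $\infty$. To obtain $\nu$ from $\mu$, leave mass $\pi/4$ at $j$, move mass $\pi/(4Z)$ from $j$ to each finite late label, and move the remainder, which is at least $\pi/2$, from $j$ to $\infty$.

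Every upward closed set $U$ of labels has $\nu(U)\ge\mu(U)$. If $j\notin U$, then $U$ is empty or gains at least $\pi/2$, so $\nu(U)\ge(1+\pi/2)\mu(U)$. Replacing $\mu$ by $\nu$ one coordinate at a time gives
$$\nu(\Omega'_h)\ge(1+\pi/2)^{|A_j|-R_j}\,\mu(\Omega'_h). \tag{8}$$

Let $E_h$ be the event that the outcome of step A) has a completion in $\Omega_h$. On this event the edges of $F$ with labels at most $J$ receive their recorded labels. The outcome outside $F$, with all survivors labelled $\infty$, lies in $\Omega'_h$. Hence
$$\Pr(E_h)\le\mu(\Omega'_h)\prod_{e\in F,\ h(e)\le J}\pi_{h(e)}. \tag{9}$$

The set $F$ has $R_{j-1}-R_j$ edges of label $j$, and fewer than $2r$ edges with late labels, all of them finite. Combining (8) and (9), and using $2^{\pi/2}\le1+\pi/2\le4$, we obtain
$$\Pr(E_h)\le\nu(\Omega_h)\;4^{R_{j-1}}\,(4Z/\pi)^{2r}\,2^{-\pi|A_j|/2}.$$

We have $8Z/\pi\le\eta^3\le2^\Lambda$. So if $h$ violates (6) for this $j$, then $\Pr(E_h)\le2^{-2r}\nu(\Omega_h)$. The $\Omega_h$ are disjoint, so the sum over these $h$ is at most $2^{-2r}$. Finally, sum over the at most $Jw^22^S$ choices of $j,s,t,v$. ∎

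## Summary

The paper treats nonuniform, bounded-error randomized branching programs which read real data only through signs of polynomials. For tests of degree polynomial in $n$ and fixed $0<\varepsilon\le1$, knapsack with $n$ items and weighted maximum cut on $n$ nodes need $2^{\Omega(n^\varepsilon/\log^2n)}$ tests when the storage is $n^{2-\varepsilon}$ bits. For knapsack the exponent 2 is optimal. For shortest routes through $w^\alpha$ layers of $w$ nodes with $w^\beta$ bits of storage, where $0<\alpha<\beta<1$ are fixed, the optimal number of linear tests is $w^{\Theta(\log w)}$.
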